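# The Exact Acceleration Limit of a Refined Primal-Dual Algorithm on Ill-Conditioned Saddle-Point Problems

Claude

*Autonomous unpublished manuscript*

**Abstract:** Li, Li and Wu added a constant correction step to the primal-dual algorithm with combination parameter $\eta\in[-1,1]$, allowing step sizes that become arbitrarily large as $\eta\to-1$. We determine how much faster their algorithm can be than the Chambolle–Pock algorithm on the same convex-concave problem. Both use the same ratio of primal to dual step size, and the remaining constant parameters of the refined algorithm may be tuned to the problem. Speed is measured by a modulus of linear convergence that determines, within a factor of about 8, the number of iterations needed to halve the error from the worst starting point. In the limit of ill-conditioned problems, the largest gain in this modulus over all admissible parameters with $\eta\le1/2$ is exactly 4. For $\eta\le\bar\eta$ with $1/2<\bar\eta<1$, we also find the exact gain, which lies within 1 of $2/(1-\bar\eta)$. The upper bounds need neither smoothness nor strong convexity, and they are matched by problems with three primal and three dual variables.

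**Key words:** *saddle-point problem, primal-dual algorithm, correction step, linear convergence, lower bound*

**Mathematics Subject Classification:** *90C25, 65K10, 47H09*

## 1 Introduction

Let $\mathcal X\subseteq\mathbb R^n$ and $\mathcal Y\subseteq\mathbb R^m$ be closed convex sets, let $\theta_1,\theta_2$ be real-valued convex functions, and let $A\in\mathbb R^{m\times n}$ be nonzero. We study the problem

$$\min_{x\in\mathcal X}\max_{y\in\mathcal Y}\ \Phi(x,y):=\theta_1(x)-y^TAx-\theta_2(y),\tag{1.1}$$

whose set $\Omega^*$ of saddle points is assumed nonempty. Many algorithms for (1.1), particularly in imaging, are built on the step

$$\begin{cases}\tilde x^k:=\arg\min_{x\in\mathcal X}\{\Phi(x,y^k)+\frac r2\|x-x^k\|^2\},\\[2pt] \tilde y^k:=\arg\max_{y\in\mathcal Y}\{\Phi(\tilde x^k+\eta(\tilde x^k-x^k),y)-\frac s2\|y-y^k\|^2\},\end{cases}\tag{1.2}$$

with step sizes $1/r$ and $1/s$. Chambolle and Pock [5] iterate this step with $\eta=1$ under the condition

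$$rs>\|A\|^2.\tag{1.3}$$

He and Yuan [12] showed that, if an adaptive correction follows (1.2), it suffices to have

$$rs>\frac{(1+\eta)^2}{4}\|A\|^2.\tag{1.4}$$

Li, Li and Wu [16] obtained convergence under (1.4) with a constant correction step, and they observed acceleration in numerical tests. Later work enlarged the step-size regions of related algorithms; see [2, 6, 11, 20].

When $\eta=-1$, condition (1.4) puts no bound on the step sizes. This raises the following question: *on a given problem, with the best choice of parameters, how much faster can the algorithm of [16] be than that of [5]?*

Worst-case rates over a class of problems do not answer this question, because an algorithm can be much faster on some members of the class. The linear convergence theory does not answer it either. Under metric subregularity with constant $\mu$, primal-dual algorithms converge linearly [9, 13, 18], and the Chambolle–Pock algorithm halves the error in $O(\mu^{-2})$ iterations. Lu and Yang [18] showed that this order is attained. Conversely, subregularity is necessary for linear convergence [19], but this gives a lower bound of only $\Omega(\mu^{-1})$ iterations. These results leave room for a quadratic gain. Sharper upper bounds hold under other regularity assumptions [7, 9], and tight rates are known for unconstrained bilinear problems [1]. We know of no published result that gives the largest possible gain over all problems (1.1).

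Our results are the following.

(1). We introduce a modulus $\gamma$ that determines the halving time of any nonexpansive iteration up to absolute constants (Theorem 2.1).

(2). We find the exact largest factor by which the algorithm of [16] can increase $\gamma$ on ill-conditioned problems, relative to the Chambolle–Pock algorithm with the same ratio $r/s$ (Theorem 3.1). Over all admissible parameters with $\eta\le1/2$, this factor is 4, even though the step sizes are unbounded. It becomes unbounded only as $\eta\to1$, where (1.4) reduces to (1.3).

(3). As part of the proof, we show that the moduli of the Chambolle–Pock algorithm and of the exact proximal point algorithm with the same step sizes have a ratio tending to 1 as either modulus tends to zero, uniformly over all problems (Corollary 4.5). The proximal point algorithm here uses the diagonal metric, not the coupled metric of [12].

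Several ideas come from earlier work. The modulus $\gamma$ is a nonlinear, discrete analogue of the resolvent quantity in Wei's form of the Gearhart–Prüss theorem [21]. Comparisons of dissipative evolutions by energy inequalities go back at least to Kobayashi [15] and Haraux [10]. We also use enlargements of monotone operators [4], expansions similar to those of [17], and time averages of subgradients in the spirit of [22]. The step that makes our constants exact is to average the points and their subgradients with Gaussian kernels of slightly different variances. This removes the coupling terms linear in $A$ at negligible cost.

Section 2 introduces the modulus, and Section 3 states the main theorem. Section 4 proves the upper bounds. Section 5 constructs the matching problems and completes the proof. Section 6 concludes.

## 2 Preliminaries

Write $u=(x,y)$ and $d(u):=\operatorname{dist}(u,\Omega^*)$. Fix $u^*\in\Omega^*$, and let $\mathcal B_\omega$ be the closed ball about $u^*$ of radius $\omega\in(0,\infty]$. The set $\Omega^*$ is closed and convex. It has empty interior, because $A\ne0$ and any two saddle points satisfy $(y-y')^TA(x-x')=0$.

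A *cycle* is a periodic sequence $v=\{v^k\}_{k\in\mathbb Z}$, which we identify with the step function $t\mapsto v^{\lfloor t\rfloor}$. For periodic functions, $\operatorname{av}$ denotes the mean over a period. We put $\langle v,w\rangle_*:=\operatorname{av}\langle v,w\rangle$ and $\|v\|_*^2:=\langle v,v\rangle_*$. We also write $v^{+j}:=v(\cdot+j)$, $\Delta_jv:=v^{+j}-v$, $v^+:=v^{+1}$ and $\Delta:=\Delta_1$.

Let $F$ be a nonexpansive map with fixed-point set $\Omega^*$. Define $\gamma_\omega(F)$ as the largest $\gamma$ such that

$$\gamma\|d(v)\|_*\le\|v^+-F(v)\|_*\qquad\text{for all cycles }v\text{ in }\mathcal B_\omega.\tag{2.1}$$

Thus $1/\gamma_\omega$ is the largest root-mean-square amplification of computational errors over periodic inexact runs. Restricted to constant cycles, (2.1) is the usual error bound, and these cycles show that $\gamma_\omega\le2$. The worst relative error after $k$ exact iterations is

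$$E_\omega(k):=\sup\{d(F^ku)/d(u):u\in\mathcal B_\omega\setminus\Omega^*\}.$$

The symbols $\gamma(F)$ and $E(k)$ denote either the *global* values, with $\omega=\infty$, or the *local* values, which are the monotone limits as $\omega\downarrow0$. All our results hold under either convention. The *halving time* is $\mathcal N(F):=\inf\{k:E(k)\le1/2\}$.

**Theorem 2.1.** *For every $k\ge1$,*

$$1-k\gamma(F)\le E(k)\le\frac{2}{k\gamma(F)}.$$

*Hence $1/(2\gamma(F))\le\mathcal N(F)\le\lceil4/\gamma(F)\rceil$, with the convention $1/0=\infty$.*

*Proof.* For a cycle $v$ in $\mathcal B_\omega$, nonexpansiveness gives $\|v^{+k}-F^k(v)\|_*\le k\|v^+-F(v)\|_*$. Therefore

$$\|d(v)\|_*\le E_\omega(k)\|d(v)\|_*+k\|v^+-F(v)\|_*,$$

which proves the first inequality.

For the second, take $u\in\mathcal B_\omega\setminus\Omega^*$ and let $\pi$ be its projection onto $\Omega^*$. Put $u^j:=F^ju$ and $l:=\lceil k/2\rceil$. We build a cycle starting at $v^0:=\pi$.

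For $j<l$, obtain $v^{j+1}$ by moving from $F(v^j)$ toward $u^{j+1}$ through a distance $d(u)/l$, stopping if the target is reached. Then $\|v^j-u^j\|\le(1-j/l)d(u)$, so $v^l=u^l$. Set $v^j:=u^j$ for $l\le j\le k$. In each of $\ell$ further steps, move in the same way from $F(v^j)$ toward $\pi$ through a distance $d(u)/\ell$. This closes the cycle.

All points of the cycle are within $d(u)$ of $\pi$, so they lie in $\mathcal B_{2\omega}$. Since $d(u^j)$ is nonincreasing, (2.1) gives

$$\gamma_{2\omega}(F)^2\,(k+1-l)\,d(u^k)^2\le(1/l+1/\ell)\,d(u)^2.$$

Let $\ell\to\infty$ and use $l(k+1-l)\ge k^2/4$. □

Since $E$ is submultiplicative, it decays geometrically if and only if $\gamma(F)>0$. If $F$ is linear and $\Omega^*=\{0\}$, Parseval's identity and the density of the roots of unity give

$$\gamma(F)=\min\{\|\zeta v-Fv\|:\ \zeta\in\mathbb C,\ v\in\mathbb C^{n+m},\ |\zeta|=\|v\|=1\}.\tag{2.2}$$

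For normal $F$, this is one minus the spectral radius.

## 3 The Refined Algorithm and Its Largest Gain

We recall the algorithm of [16], writing $\kappa:=\|A\|/\sqrt{rs}$.

> **Algorithm 1** (Li, Li and Wu).
>
> **Step 0.** Choose $\eta\in[-1,1]$, $r,s>0$, $\tau$ and $\alpha$ such that
> $$\frac{(1+\eta)^2}4<\tau<\kappa^{-2},\qquad 0<\alpha\le\sigma:=\frac{2\sqrt\tau+(1+\eta)\operatorname{sgn}(\tau-1)}{\sqrt\tau+1/\sqrt\tau+(1+\eta)\operatorname{sgn}(\tau-1)}.$$
> **Step 1 [Prediction].** Compute $\tilde u^k$ by (1.2).
>
> **Step 2 [Correction].** Set
> $$u^{k+1}=F(u^k):=u^k-\alpha\begin{pmatrix}I&A^T/r\\ \eta A/s&I\end{pmatrix}(u^k-\tilde u^k).$$

A triple $(\eta,\kappa,\alpha)$ allowed by Step 0 is called *admissible*. Condition (1.4) reads $\vartheta:=(1+\eta)\kappa/2<1$. For $\tau<1$ we have $1/\sigma=1+(\tau^{-1/2}-\tau^{1/2})/(2\tau^{1/2}-1-\eta)$, which is strictly decreasing in $\tau$. So when $\kappa\ge1$ and $\vartheta<1$, the admissible correction steps are exactly

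$$0<\alpha<\bar\sigma(\eta,\kappa):=\frac{2(1-\vartheta)}{1+\kappa^2-2\vartheta}\ \ (\le1).\tag{3.1}$$

The benchmark $F_0$ is the map defined by Steps 1 and 2 with $\eta=0$ and $\alpha=1$, and with $(r,s)$ replaced by $(\kappa r,\kappa s)$. These proximal parameters have the same ratio as $(r,s)$, and their product is $\|A\|^2$. The predictors of $F_0$ are exactly the Chambolle–Pock iterates with extrapolation $2\tilde y^k-\tilde y^{k-1}$; this form of the algorithm is also used in [9, Section 3]. For both maps, distances are measured in the norm $(r\|x\|^2+s\|y\|^2)^{1/2}$.

For a set $\mathcal P$ of admissible triples, define the *largest gain*

$$\mathcal G(\mathcal P):=\lim_{\delta\downarrow0}\ \sup\Big\{\frac{\gamma(F)}{\gamma(F_0)}:\ 0<\gamma(F_0)\le\delta\Big\}.\tag{3.2}$$

The supremum runs over all problems (1.1) in all dimensions, all $u^*$, all ratios $r/s$ and all triples in $\mathcal P$. In particular, the triple may depend on the problem.

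Let $\mathcal P_{\bar\eta}$ be the set of all admissible triples with $\eta\le\bar\eta$. With $\eta_+:=\max\{\eta,0\}$, put

$$\Psi(\eta,\kappa,\alpha):=\alpha\kappa^2\Big(\frac2{1-\eta_+\kappa^2}-\alpha\Big),\qquad \Lambda(\bar\eta):=\sup_{\substack{0\le\eta\le\bar\eta\\ 1\le\kappa<2/(1+\eta)}}\Psi\big(\eta,\kappa,\bar\sigma(\eta,\kappa)\big).$$

**Theorem 3.1.**

*(a) If an admissible triple has $\eta\ge0$ and $\kappa(2-\alpha)\ge1$, then*
$$\mathcal G(\{(\eta,\kappa,\alpha)\})=\Psi(\eta,\kappa,\alpha).$$
*The condition $\kappa(2-\alpha)\ge1$ holds whenever $rs\le\|A\|^2$.*

*(b) We have*
$$\mathcal G(\mathcal P_{\bar\eta})=\begin{cases}4,&-1\le\bar\eta\le1/2,\\ \max\{4,\Lambda(\bar\eta)\},&1/2<\bar\eta<1,\\ \infty,&\bar\eta=1.\end{cases}$$
*Moreover,*
$$\frac2{1-\bar\eta}-1\le\Lambda(\bar\eta)\le\frac2{1-\bar\eta}\qquad(0\le\bar\eta<1).\tag{3.3}$$

*(c) For each $\bar\eta<1$ there is a constant $C(\bar\eta)$ such that $\gamma(F)\le C(\bar\eta)\gamma(F_0)$ for every problem and every triple in $\mathcal P_{\bar\eta}$.*

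*(d) In cases (a) and (b), if the ratio in (3.2) is replaced by $\mathcal N(F_0)/\mathcal N(F)$, the resulting limit lies between $\mathcal G$ and $8\mathcal G$.*

**Remark 3.2.** By Theorem 5.1 below, the choice $\eta=\bar\eta$, $\alpha=1$, $\kappa\uparrow1$ approaches the gain $2/(1-\bar\eta)-1$ while obeying (1.3). So for $1/2\le\bar\eta<1$, passing from (1.3) to (1.4) increases the largest gain by at most 1.

## 4 Comparison Analysis

### 4.1 A common form of the algorithms

We replace $(x,y)$ by $(\sqrt{\kappa r}\,x,\sqrt{\kappa s}\,y)$. Then $\|A\|=1$, Algorithm 1 has $r=s=1/\kappa$, and the benchmark has $r=s=1$. We may use the Euclidean norm.

Let $f$ and $g$ be $\theta_1$ and $\theta_2$ plus the indicator functions of $\mathcal X$ and $\mathcal Y$, respectively. The operator

$$T(x,y):=(\partial f(x)-A^Ty)\times(\partial g(y)+Ax)$$

is maximally monotone, and $T^{-1}(0)=\Omega^*$. The optimality conditions of (1.2) are

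$$Q(u^k-\tilde u^k)\in T(\tilde u^k),\qquad Q:=\begin{pmatrix}I/\kappa&A^T\\ \eta A&I/\kappa\end{pmatrix}.$$

With $R:=Q^{-1}$ and $h:=\alpha\kappa$, each $u$ therefore has a unique representation

$$u=z+Rw\ \text{ with }w\in T(z),\qquad\text{and then}\qquad F(u)=u-hw.\tag{4.1}$$

In this normalization, [16, Lemma 4.2] states that $Q+Q^T-\sigma\kappa Q^TQ\succ0$. It follows that $R+R^T\succ hI$ and $\|I-hQ\|<1$. The upper right block of $I-hQ$ then shows that $h<1$, and the diagonal blocks show that $\alpha<2$.

We call $(R,h)$ a *scheme* if the representation (4.1) exists and is unique for every $u$, $0<h\le1$, and $R+R^T\succeq hI$. Besides Algorithm 1, we use two schemes with $h=1$:

$$F_0:\ \ R=R_0:=\begin{pmatrix}I&-A^T\\0&I\end{pmatrix},\qquad\qquad J:=(I+T)^{-1}:\ \ R=I.$$

Here $J$ is the exact proximal point map. Every scheme satisfies

$$\|F(u)-F(u')\|^2=\|u-u'\|^2-2h\langle w-w',z-z'\rangle-h\langle w-w',(2R-hI)(w-w')\rangle.\tag{4.2}$$

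So its map is nonexpansive, with fixed-point set $\Omega^*$.

### 4.2 Smoothing a slow cycle

In this subsection $F'$ is $F_0$ or $J$, with matrix $R'$. Let $v=z+R'w$ be a cycle in $\mathcal B_\omega$, represented as in (4.1), with $z=(x,y)$ and $w=(w_1,w_2)$. Its defect is

$$e:=v^+-F'(v)=\Delta z+R'\Delta w+w.\tag{4.3}$$

Suppose that $\|e\|_*\le\delta\|d(v)\|_*$, where $0<\delta\le1$ and $\|d(v)\|_*>0$. Rescaling all variables and $\omega$ by a common factor, we may assume that $\|d(v)\|_*=1$.

**Lemma 4.1.** *With an absolute constant $C$,*

$$\|w\|_*+\|\Delta z\|_*\le C\delta^{1/2},\qquad\langle\Delta_jz,\Delta_jw\rangle_*\le C|j|\delta^{3/2}\quad(j\in\mathbb Z).$$

*If $F'=J$, then also $\|w\|_*^2\le2\delta$ and $\|\Delta w-e\|_*\le\delta$.*

*Proof.* Apply (4.2) to $v^k$ and its projection onto $\Omega^*$, and average over $k$. Since $\|d(F'(v))\|_*\ge1-\delta$, we obtain

$$\langle w,(2R'-I)w\rangle_*\le2\delta.$$

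For $J$ this says $\|w\|_*^2\le2\delta$. For $F_0$ it says $\|w\|_*^2\le2\delta+2\langle w_2,Aw_1\rangle_*$, and we must bound the last term.

For $F_0$, identity (4.3) gives $\Delta x=e_1-w_1^++A^T\Delta w_2$ and $\Delta y=e_2-w_2^+$. By the monotonicity of $\partial g$,

$$0\le\langle\Delta y,\Delta w_2-A\Delta x\rangle_*=\big\langle e_2-w_2^+,\ (I-AA^T)\Delta w_2+Aw_1^+-Ae_1\big\rangle_*.$$

Periodicity gives $\langle w_2^+,(I-AA^T)\Delta w_2\rangle_*=\frac12\langle\Delta w_2,(I-AA^T)\Delta w_2\rangle_*\ge0$. Hence $\langle w_2,Aw_1\rangle_*\le4\delta\|w\|_*+\delta^2$. In both cases $\|w\|_*\le C\delta^{1/2}$, and (4.3) then bounds $\Delta z$.

Next, let $j\ge1$ and $c_i:=\langle w,w^{+i}\rangle_*$. Then

$$\Big\langle\sum_{i=0}^{j-1}w^{+i},\Delta_jw\Big\rangle_*=\sum_{i=0}^{j-1}(c_{j-i}-c_i)=c_j-c_0=-\tfrac12\|\Delta_jw\|_*^2.$$

Summing $j$ shifts of (4.3) and pairing with $\Delta_jw$ therefore gives

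$$0\le\langle\Delta_jz,\Delta_jw\rangle_*=\Big\langle\sum_{i=0}^{j-1}e^{+i},\Delta_jw\Big\rangle_*-\big\langle\Delta_jw,(R'-\tfrac12I)\Delta_jw\big\rangle_*\le2j\delta\|w\|_*.$$

Negative $j$ follow by shifting. For $R'=I$ and $j=1$, the first inequality is equivalent to $\|\Delta w-e\|_*\le\|e\|_*$. □

For real $a,b$, put

$$S_{a,b}:=\begin{pmatrix}0&aA^T\\ bA&0\end{pmatrix}.$$

The next lemma converts the cycle into a curve that can be followed with any step $h\le1$. It also lets us insert an arbitrary matrix $S_{a,b}$ into the defect.

**Lemma 4.2.** *Let $M\ge1$, $|a|,|b|\le M$ and $0<h\le1$, and let $K$ be a matrix with $\|K\|\le M$. If $\delta$ is small enough in terms of $M$, there are smooth periodic functions $Z,W$ and a bounded measurable periodic function $\varepsilon\ge0$ with the following properties, where $V:=Z+KW$ and $C$ depends only on $M$.*

*(i) $\langle\hat w-W(t),\hat z-Z(t)\rangle\ge-\varepsilon(t)$ for all $t$ and all $\hat w\in T(\hat z)$, and $\operatorname{av}\varepsilon\le C\delta^{7/6}$.*

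*(ii) $\|V(\cdot+h)-V+hW\|_*\le h\big\|e+\big(K+S_{a,b}-R'+\frac{1-h}2I\big)\Delta w\big\|_*+C\delta^{7/6}$.*

*(iii) $\|W\|_*\le\|w\|_*+C\delta^{5/6}$, $\ \|d(V)\|_*\ge1-C\delta^{1/6}$, and $V(t)\in\mathcal B_{C\omega}$ for all $t$.*

*Proof.* For $\nu>0$, let $\xi_\nu$ be the sum of a uniform random variable on $[0,1]$ and an independent centered Gaussian of variance $2\nu$. For a cycle $\phi$, put

$$(\mathcal M_\nu\phi)(t):=\mathbb E\,\phi^{\lfloor t+\xi_\nu\rfloor}.$$

This is the heat semigroup applied to the piecewise linear interpolant of $\phi$, whose derivative is the step function $\Delta\phi$. So $\mathcal M_\nu$ does not increase $\|\cdot\|_*$, and $\partial_\nu\mathcal M_\nu\phi=\partial_t^2\mathcal M_\nu\phi$. By Parseval's identity,

$$\|\partial_t^j\mathcal M_\nu\phi\|_*\le C_j\nu^{-j/2}\|\phi\|_*,\qquad\|\partial_t^{j+1}\mathcal M_\nu\phi\|_*\le C_j\nu^{-j/2}\|\Delta\phi\|_*,\tag{4.4}$$

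with constants independent of the period and the dimension.

Take $\nu:=\delta^{-2/3}\ge2M$ and write $\bar\phi:=\mathcal M_\nu\phi$. Let $p:=w_1+A^Ty\in\partial f(x)$ and $q:=w_2-Ax\in\partial g(y)$. Define

$$Z:=\bar z,\qquad W:=(\mathcal M_{\nu-a}p-A^T\bar y,\ \ \mathcal M_{\nu+b}q+A\bar x).$$

(i) Let $\hat p\in\partial f(\hat x)$. Adding three subgradient inequalities around the points $\hat x,x^i,x^j$ gives

$$\langle\hat p-p^j,\hat x-x^i\rangle\ge-\langle p^i-p^j,x^i-x^j\rangle\ge-\mu(i,j),$$

where

$$\mu(i,j):=\langle w^i-w^j,z^i-z^j\rangle=\langle p^i-p^j,x^i-x^j\rangle+\langle q^i-q^j,y^i-y^j\rangle.$$

Likewise, $\langle\hat q-q^{j'},\hat y-y^i\rangle\ge-\mu(i,j')$ for $\hat q\in\partial g(\hat y)$.

Choose independent indices $i=\lfloor t+\xi_\nu\rfloor$, $j=\lfloor t+\xi_{\nu-a}\rfloor$ and $j'=\lfloor t+\xi_{\nu+b}\rfloor$. Take expectations and add the two inequalities. The terms containing $A$ cancel, and we obtain the inequality in (i) with $\varepsilon(t):=\mathbb E[\mu(i,j)+\mu(i,j')]$.

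Once the random shifts and the fractional part of $t$ are fixed, $i-j$ and $i-j'$ are constant. Their expected absolute values are $O(\nu^{1/2})$. Lemma 4.1 therefore gives $\operatorname{av}\varepsilon\le C\nu^{1/2}\delta^{3/2}=C\delta^{7/6}$.

(ii) Write $\approx$ for equality up to a term of $\|\cdot\|_*$-norm at most $C\delta^{7/6}$. By (4.4) and Lemma 4.1,

$$\partial_t\bar e\approx0,\qquad\partial_t^2\bar w\approx0,\qquad\partial_t^3\bar z\approx0,\qquad\partial_t^4\bar z\approx0.$$

The same bounds hold with $\nu$ replaced by any number in $[\nu/2,2\nu]$. We have

$$W=\big(\mathcal M_{\nu-a}w_1+A^T(\mathcal M_{\nu-a}-\mathcal M_\nu)y,\ \ \mathcal M_{\nu+b}w_2-A(\mathcal M_{\nu+b}-\mathcal M_\nu)x\big).\tag{4.5}$$

Taylor's formula in $\nu$, applied to (4.5) and its first two time derivatives, gives

$$W\approx\bar w-S_{a,b}\,\ddot{\bar z},\qquad\dot W\approx\dot{\bar w},\qquad\ddot W\approx0.$$

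Smoothing (4.3) gives the exact identity $\bar e=\Delta\bar z+R'\Delta\bar w+\bar w$. Differentiating it and using Taylor's formula in $t$, we find $\ddot{\bar z}\approx-\dot{\bar w}$. Expanding the identity itself then gives

$$\dot{\bar z}+\bar w\approx\bar e-(R'-\tfrac12I)\dot{\bar w}.$$

Consequently,

$$\begin{aligned}V(\cdot+h)-V+hW&\approx h\dot{\bar z}+\tfrac{h^2}2\ddot{\bar z}+hK\dot{\bar w}+h\bar w+hS_{a,b}\dot{\bar w}\\ &\approx h\Big[\bar e+\big(K+S_{a,b}-R'+\tfrac{1-h}2I\big)\dot{\bar w}\Big].\end{aligned}$$

Since $\dot{\bar w}\approx\mathcal M_\nu\Delta w$ and $\mathcal M_\nu$ does not increase norms, (ii) follows.

(iii) We have $W\approx\bar w+S_{a,b}\dot{\bar w}$ and $\|\dot{\bar w}\|_*\le C\delta^{5/6}$, which gives the first bound. Next, $\|Z-z\|_*\le C\nu^{1/2}\|\Delta z\|_*\le C\delta^{1/6}$. Hence $\|V-v\|_*\le C\delta^{1/6}$, which gives the second bound.

Finally, $\|w^k\|=\|v^k-F'(v^k)\|\le2\omega$ and $\|z^k-u^*\|\le5\omega$. The differences of averaging operators in (4.5) annihilate constants. So $\|Z(t)-u^*\|+\|W(t)\|\le C\omega$ for all $t$. □

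### 4.3 The comparison theorem

The curve $(Z,W)$ lies only in an enlargement of the graph of $T$. The following lemma bounds the cost of this error.

**Lemma 4.3.** *Let $F$ be the map of a scheme $(R,h)$, and let $\gamma:=\gamma_\omega(F)$. Let $V$, $\hat V$ and $\psi\ge0$ be bounded measurable functions with a common period. Suppose that $V(t)\in\mathcal B_\omega$ and*

$$\|F(u)-\hat V(t)\|^2\le\|u-V(t)\|^2+\psi(t)\qquad\text{for all }u,t.$$

*Then*

$$\gamma\|d(V)\|_*\le\|V(\cdot+h)-\hat V\|_*+\sqrt{2\gamma\operatorname{av}\psi}.$$

*Proof.* Every bounded measurable periodic function $U$ with values in $\mathcal B_\omega$ satisfies

$$\gamma\|d(U)\|_*\le\|U(\cdot+h)-F(U)\|_*.\tag{4.6}$$

To see this, apply the square of (2.1) to the cycle $U(t),U(t+h),\dots,U(t+(\ell-1)h)$ and average over $t$. The step that closes the cycle contributes $O(1/\ell)$, which vanishes as $\ell\to\infty$.

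We may assume $\gamma>0$. Put $c:=1/(1+\gamma)$, and let $\Pi$ be the projection onto $\mathcal B_\omega$. By the contraction principle in the supremum norm, there is a bounded measurable periodic $U$ with

$$U(t+h)=\Pi\big(V(t+h)+cD(t)\big),\qquad D:=F(U)-\hat V.$$

Then $\|U-V\|_*\le c\|D\|_*$, so the hypothesis gives $(1-c^2)\|D\|_*^2\le\operatorname{av}\psi$. Since $F(U(t))\in\mathcal B_\omega$, we also have

$$\|U(\cdot+h)-F(U)\|_*\le\|V(\cdot+h)-\hat V\|_*+(1-c)\|D\|_*.$$

Insert these bounds in (4.6), and note that

$$\frac{\gamma c+1-c}{\sqrt{1-c^2}}=\frac{2\gamma}{\sqrt{2\gamma+\gamma^2}}\le\sqrt{2\gamma}.\qquad\square$$

For a square matrix $B$, define

$$\Gamma(B):=\min\Big\{\|B+\tfrac12I\|+\|B-\tfrac12I\|,\ \sqrt{1+4\|B\|^2}\Big\}.$$

**Theorem 4.4.** *Let $F$ be the map of a scheme $(R,h)$. Suppose that $\|K\|,|a|,|b|\le M$ and $0\le\beta\le M$, and that*

$$2h\langle\phi,(K-R)\phi'\rangle\le h\langle\phi,(2R-hI)\phi\rangle+\tfrac\beta4\|\phi'\|^2\qquad\text{for all }\phi,\phi'.\tag{4.7}$$

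*(This always holds for $K=R$ and $\beta=0$.) Put $B:=K+S_{a,b}-\frac h2I$. Let $c:=h\Gamma(B)$ if $\beta=0$, and $c:=\beta+2h\Gamma(B)$ otherwise. Then for both $F'=J$ and $F'=F_0$,*

$$\gamma(F)\le c\,\gamma(F')+C\gamma(F')^{13/12},\tag{4.8}$$

*where $C$ depends only on $M$.*

*Proof.* Since $\gamma(F)\le2$, we may assume that $\gamma(F')$ is small in terms of $M$. Take a small $\delta>\gamma(F')$. Let $\omega=\infty$ under the global convention, and let $\omega>0$ be arbitrary under the local one. Then $\gamma_\omega(F')<\delta$, so there is a cycle as in Section 4.2. Apply Lemma 4.2 to it.

For any $u=\hat z+R\hat w$ with $\hat w\in T(\hat z)$, put $\phi:=\hat w-W$. Then $u-V=\hat z-Z+R\phi+(R-K)W$. By Lemma 4.2(i) and (4.7),

$$\|F(u)-(V-hW)\|^2=\|u-V-h\phi\|^2\le\|u-V\|^2+2h\varepsilon+\tfrac\beta4\|W\|^2.$$

Thus Lemma 4.3 applies in $\mathcal B_{C\omega}$, with $\hat V:=V-hW$ and $\psi:=2h\varepsilon+\frac\beta4\|W\|^2$.

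1) Suppose $F'=J$. Lemmas 4.1 and 4.2 give $2\operatorname{av}\psi\le\beta\delta+C\delta^{7/6}$. Put $e':=\Delta w-e$, so that $\|e\|_*,\|e'\|_*\le\delta$. The expression on the right of Lemma 4.2(ii) is

$$e+(B-\tfrac12I)\Delta w=(B+\tfrac12I)e+(B-\tfrac12I)e'=\frac{e-e'}2+2B\,\frac{e+e'}2.$$

Its norm is at most $\Gamma(B)\delta$. This follows from the triangle inequality for the middle form, and from the Cauchy–Schwarz inequality and the parallelogram law for the last form. So $\hat\gamma:=\gamma_{C\omega}(F)/\delta$ satisfies

$$(1-C\delta^{1/6})\hat\gamma\le h\Gamma(B)+C\delta^{1/6}+\sqrt{\hat\gamma(\beta+C\delta^{1/6})}.$$

This bounds $\hat\gamma$ in terms of $M$, and hence $\hat\gamma\le h\Gamma(B)+\sqrt{\hat\gamma\beta}+C\delta^{1/12}$. Using $\sqrt{\hat\gamma\beta}\le(\hat\gamma+\beta)/2$ when $\beta>0$, we get $\hat\gamma\le c+C\delta^{1/12}$. Let $\omega\downarrow0$ under the local convention, and then let $\delta\downarrow\gamma(J)$. This proves (4.8) for $J$.

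2) Suppose $F'=F_0$. First take $F=J$, $K=I$, $\beta=0$ and $S_{-1,0}=R_0-I$. The expression on the right of Lemma 4.2(ii) is now simply $e$, and $\operatorname{av}\psi\le C\delta^{7/6}$. The same argument gives

$$\gamma(J)\le\gamma(F_0)+C\gamma(F_0)^{13/12}.\tag{4.9}$$

Combining (4.9) with case 1) proves (4.8) for $F_0$ and general $F$. □

**Corollary 4.5.** *There is an absolute constant $C$ such that, on every problem,*

$$|\gamma(F_0)-\gamma(J)|\le C\min\{\gamma(F_0),\gamma(J)\}^{13/12}.$$

*Proof.* One direction is (4.9). For the other, apply (4.8) with $F=F_0$, $F'=J$, $K=R_0$ and $S_{1,0}=I-R_0$. Then $B=\frac12I$ and $c=1$. □

### 4.4 The constants for Algorithm 1

Put $\rho:=\kappa/(1-\eta_+\kappa^2)$, so that $\Psi(\eta,\kappa,\alpha)=2h\rho-h^2$.

**Lemma 4.6.** *For an admissible triple, the data in Theorem 4.4 can be chosen so that*

*(i) $c\le h\big(\max\{1,2\kappa-h\}+2(\rho-\kappa)\big)$, if $\eta\ge0$;*

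*(ii) $c\le4$, if $\eta\le0$;*

*(iii) $c\le4+C/\kappa$ with an absolute constant $C$, if $\kappa\ge2$.*

*In (i) and (ii), one value of $M$ works for all triples with $\eta\le\bar\eta<1$ and $\kappa\le\kappa_0$. In (iii), $M$ is an absolute constant.*

*Proof.* In singular bases of $A$, the matrix $R$ is a direct sum of scalar blocks $\kappa$ and of blocks

$$\kappa(I+L)^{-1}=\frac{\kappa\,(I-L)}{1-\eta\kappa^2\lambda^2},\qquad L:=\kappa\lambda\begin{pmatrix}0&1\\ \eta&0\end{pmatrix},\qquad0\le\lambda\le1.\tag{4.10}$$

The scalar blocks are covered by the case $\lambda=0$.

(i) Take $K=R$, $\beta=0$, $a=\rho\kappa$ and $b=\eta\rho\kappa$. Then $S_{a,b}$ has blocks $\rho L$. By (4.10), the blocks of $R+S_{a,b}-\kappa I$ are

$$(\rho-\kappa)\big[I-t(I+L)^{-1}\big],\qquad t:=1-\lambda^2.$$

The symmetric part of $I+L$ has least eigenvalue $1-\vartheta\lambda$, and $0\le t\le2(1-\lambda)\le2(1-\vartheta\lambda)$. Hence $\|(I+L-tI)\phi\|\le\|(I+L)\phi\|$ for all $\phi$. Therefore

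$$\|R+S_{a,b}-\kappa I\|\le\rho-\kappa.$$

The first expression in the definition of $\Gamma$ now gives

$$\Gamma(B)\le|\kappa-\tfrac h2+\tfrac12|+|\kappa-\tfrac h2-\tfrac12|+2(\rho-\kappa).$$

Since $\kappa>h/2$, this proves (i).

(ii) Take $K=R$ and $\beta=a=b=0$. From $R+R^T\succeq hI$ we get $\|R-\frac h2I\|\le\|R\|$, so $c\le h\sqrt{1+4\|R\|^2}$.

The singular values $s_1\ge s_2$ of $I+L$ satisfy $s_1s_2=1-\eta\kappa^2\lambda^2\ge1$ and $s_1-s_2=2\vartheta\lambda$. Thus $s_2(s_2+2\vartheta)\ge1$, and

$$\|R\|\le\kappa\big(\vartheta+\sqrt{1+\vartheta^2}\big)\le\kappa\chi,\qquad\chi:=1+\vartheta+\vartheta^2/2.$$

If $\kappa\le1$, then $\vartheta\le1/2$ and $\|R\|\le13/8$, so $c<4$.

If $\kappa>1$, we use (3.1) and $\kappa\sqrt{1+4\kappa^2\chi^2}\le2\kappa^2\chi+\frac14$ to obtain

$$c\le4\,\frac{\kappa^2\big(1-(\vartheta^2+\vartheta^3)/2\big)+(1-\vartheta)/8}{1+\kappa^2-2\vartheta}.$$

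The fraction is at most 1 exactly when $4\kappa^2(\vartheta^2+\vartheta^3)\ge15\vartheta-7$. Since $\eta\le0$, we have $\kappa\ge2\vartheta$. Taking tangents at $\vartheta=1/2$ gives

$$4\kappa^2(\vartheta^2+\vartheta^3)\ge16\vartheta^4+16\vartheta^5\ge(8\vartheta-3)+(5\vartheta-2)\ge15\vartheta-7.$$

This proves (ii).

In both (i) and (ii), the numbers $\|R\|$, $|a|$ and $|b|$ are at most $\rho(1+\kappa)$. By (1.4), $1-\eta_+\kappa^2\ge(1-\eta_+)^2/(1+\eta_+)^2$. This gives the stated uniformity of $M$.

(iii) Now $R$ is not uniformly bounded, so we need a different $K$. Put $\Sigma:=(R+R^T)/2\succ\frac h2I$, and choose

$$K:=\tfrac h2\Sigma^{-1}R,\qquad a=b=0,\qquad\beta:=\frac{2h\kappa}{1-\vartheta}.$$

Given $\phi'$, let $v:=\Sigma^{-1}R\phi'$. Since

$$(R^T\Sigma^{-1}R)^{-1}=\tfrac12(Q+Q^T)\succeq\frac{1-\vartheta}{\kappa}I,$$

we have $\frac h2\langle v,\Sigma v\rangle\le\frac\beta4\|\phi'\|^2$. Also $(K-R)\phi'=-(\Sigma-\frac h2I)v$, and completing the square gives

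$$-2h\langle\phi,(\Sigma-\tfrac h2I)v\rangle\le2h\langle\phi,(\Sigma-\tfrac h2I)\phi\rangle+\tfrac h2\langle v,\Sigma v\rangle.$$

This proves (4.7). Furthermore, $\|K\phi'\|^2=\frac{h^2}4\|v\|^2\le\frac h2\langle v,\Sigma v\rangle$, so $\|K\|\le\sqrt\beta/2$.

By (3.1), $\beta\le4\kappa^2/(\kappa^2-1)$ and $h\le2\kappa/(\kappa^2-1)$. For $\kappa\ge2$, both $M$ and $\Gamma(B)$ are therefore bounded by absolute constants, and $c\le4+C/\kappa$. □

## 5 Extremal Problems

### 5.1 Two nearly orthogonal lines

Pairs of subspaces are standard test problems for splitting methods [3], and tuned relaxations can give large gains on them [8]. They also attain our bounds.

**Theorem 5.1.** *Fix an admissible triple and $\lambda\in(0,1]$. For $0<\varepsilon<\lambda$, consider (1.1) with $\theta_1=\theta_2=0$ and*

$$A=\operatorname{diag}(1,\lambda,\lambda),\qquad\mathcal X=\mathbb R\,(0,1,0)^T,\qquad\mathcal Y=\mathbb R\,\big(0,\ \varepsilon/\lambda,\ \sqrt{1-\varepsilon^2/\lambda^2}\big)^T.$$

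*Take $r=s=1/\kappa$ and put $\rho_\lambda:=\kappa/(1-\eta\kappa^2\lambda^2)$. As $\varepsilon\downarrow0$, we have $\gamma(F_0)\sim\varepsilon^2/2$ and*

$$\lim\frac{\gamma(F)}{\gamma(F_0)}=\lim\frac{\mathcal N(F_0)}{\mathcal N(F)}=2h\rho_\lambda-h^2.$$

*Consequently, $\mathcal G(\{(\eta,\kappa,\alpha)\})\ge\Psi(\eta,\kappa,\alpha)$ for every admissible triple.*

*Proof.* We treat $F$ and $F_0$ together; for $F_0$ we have $h=\rho_\lambda=1$. Let $x_0$ and $y_0$ be the displayed unit vectors, and let $U$ be the $6\times2$ matrix with columns $(x_0,0)$ and $(0,y_0)$. Since $y_0^TAx_0=\varepsilon$, the relation $w\in T(z)$ is equivalent to

$$z=\varepsilon^{-1}U\Theta U^Tw,\qquad\Theta:=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

Thus $\Omega^*=\{0\}$ and $F=I-hP^{-1}$, where $P:=R+\varepsilon^{-1}U\Theta U^T$.

Complete $U$ to an orthogonal matrix $[U,U_\perp]$ depending continuously on $\varepsilon\ge0$. In this basis, $\varepsilon P$ is an $O(\varepsilon)$ perturbation of the normal matrix $\Theta\oplus0$, whose eigenvalues $\pm\mathrm i$ are simple. By (4.10), $U^TRU=\rho_\lambda I+O(\varepsilon)$. First-order perturbation of separated spectral subspaces [14, Chapter II] gives a similarity with condition number $1+O(\varepsilon)$ that takes $P$ to $\operatorname{diag}(\mu,\bar\mu)\oplus P_2$, where

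$$\mu=\mathrm i/\varepsilon+\rho_\lambda+O(\varepsilon),\qquad P_2=U_\perp^TRU_\perp+O(\varepsilon).$$

The matrix $I-hP_2^{-1}$ converges to a matrix of spectral radius less than 1. For Algorithm 1, this follows from $R+R^T\succ hI$. For $F_0$, the limit is orthogonally similar to the nilpotent matrix $\left(\begin{smallmatrix}0&-1\\0&0\end{smallmatrix}\right)\oplus0$.

The other two eigenvalues of $F$ have squared modulus

$$|1-h/\mu|^2=1-\frac{2h\operatorname{Re}\mu-h^2}{|\mu|^2}=1-(2h\rho_\lambda-h^2)\varepsilon^2+O(\varepsilon^3).$$

Here $2\rho_\lambda>h$. For Algorithm 1 this holds because $\rho_\lambda$ is a diagonal entry of $R$, and for $F_0$ it is immediate.

Formula (2.2) now gives $\gamma(F)\sim\frac12(2h\rho_\lambda-h^2)\varepsilon^2$. Moreover, $\|F^k\|=(1+O(\varepsilon))|1-h/\mu|^k$ for all $k$ beyond a threshold independent of small $\varepsilon$. Hence $\mathcal N(F)\sim(\log2)/\gamma(F)$, and the stated limits follow.

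For the last assertion, take $\lambda=1$ if $\eta\ge0$, and let $\lambda\downarrow0$ if $\eta<0$. □

### 5.2 Proof of Theorem 3.1

(a) The hypothesis says that $2\kappa-h\ge1$. Theorem 4.4 and Lemma 4.6(i) then give $\mathcal G\le2h\rho-h^2=\Psi$, and Theorem 5.1 gives equality. If $\kappa\ge1$, then $2\kappa-h\ge1$ because $h<1$.

(b) We first prove (3.3). The lower bound is the value at $\eta=\bar\eta$ and $\kappa=1$, where $\bar\sigma=1$. For the upper bound, note the identities

$$1+\kappa^2-2\vartheta=(\kappa-1)^2+(1-\eta)\kappa,\qquad1-\eta\kappa^2=(\kappa-1)^2+2\kappa(1-\vartheta).$$

Dropping the squares gives $\bar\sigma\kappa^2/(1-\eta\kappa^2)\le1/(1-\eta)$, and hence $\Lambda(\bar\eta)\le2/(1-\bar\eta)$.

Now let $\bar\eta<1$. Put $c^*:=4$ if $\bar\eta<0$, and $c^*:=\max\{4,\Lambda(\bar\eta)\}$ otherwise. By (3.3), $c^*=4$ whenever $\bar\eta\le1/2$. We claim that parts (i) and (ii) of Lemma 4.6 give $c\le c^*$ for every triple in $\mathcal P_{\bar\eta}$. There are three cases.

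1) If $\eta\le0$, then $c\le4$.

2) If $\eta>0$ and $\kappa\ge1$, then $c\le\Psi(\eta,\kappa,\alpha)\le\Lambda(\bar\eta)$. This uses (3.1) and the fact that $\Psi$ increases in $\alpha$ on $(0,1]$.

3) If $\eta>0$ and $\kappa<1$, then $\rho\le1/(1-\eta)$ and $\rho-\kappa\le\eta/(1-\eta)$. Both $2h\rho-h^2$ and $h(1+2(\rho-\kappa))$ are then at most $2/(1-\eta)-1\le\Lambda(\bar\eta)$.

Fix $\kappa_0\ge2$. Use these bounds for $\kappa\le\kappa_0$, and use Lemma 4.6(iii) for $\kappa>\kappa_0$. Theorem 4.4 gives, for every problem and every triple in $\mathcal P_{\bar\eta}$,

$$\gamma(F)\le\Big(c^*+\frac C{\kappa_0}\Big)\gamma(F_0)+C(\bar\eta,\kappa_0)\,\gamma(F_0)^{13/12},\tag{5.1}$$

where the first constant $C$ is absolute. Letting $\delta\downarrow0$ in (3.2), and then $\kappa_0\to\infty$, proves $\mathcal G(\mathcal P_{\bar\eta})\le c^*$.

Conversely, Theorem 5.1 gives $\mathcal G(\mathcal P_{\bar\eta})\ge\sup_{\mathcal P_{\bar\eta}}\Psi$. For $\eta=-1$ and $\alpha\uparrow2/(1+\kappa^2)$, the value of $\Psi$ tends to $4\kappa^4/(1+\kappa^2)^2$, which tends to 4 as $\kappa\to\infty$. For $\bar\eta\ge0$, letting $\alpha\uparrow\bar\sigma$ shows that the supremum is also at least $\Lambda(\bar\eta)$. So $\mathcal G(\mathcal P_{\bar\eta})=c^*$. The case $\bar\eta=1$ follows from (3.3) by monotonicity in $\bar\eta$.

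(c) Use (5.1) with $\kappa_0=2$, together with $\gamma(F_0)\le2$.

(d) By Theorem 2.1,

$$\frac{\mathcal N(F_0)}{\mathcal N(F)}\le\big(8+2\gamma(F_0)\big)\frac{\gamma(F)}{\gamma(F_0)}.$$

This gives the upper bound. The lower bound holds because the two ratios have the same limit in Theorem 5.1. □

## 6 Conclusions

We have determined the largest gain in the modulus $\gamma$ that the refined primal-dual algorithm can achieve over the Chambolle–Pock algorithm on ill-conditioned problems, at a common ratio of step sizes. For $\eta\le1/2$, the exact limit is 4, however large the step sizes are. Larger gains require $\eta>1/2$, and they are almost fully available under the classical condition (1.3).

The constants are exact for $\gamma$; for halving times they are determined within a factor of 8. The results concern constant parameters and worst starting points. They do not cover adaptive steps, restarts or individual trajectories, and they do not compare sublinear rates on problems where both moduli vanish. The exact gain for a single fixed triple outside the range of Theorem 3.1(a) remains open.
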